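# Tuning Group Logistic Regression Models with $l_{p,q}$ Regularization by the AUC: A Log-Uniform Law for False Groups When Scores Have Ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what $l_{p,q}$-regularized logistic regression ($p\ge1$, $0<q<1$) selects when its penalty is tuned by the hold-out area under the curve (AUC) and the true score has ties. The model has a fixed set of bounded active covariates and polynomially many independent Gaussian noise groups. We consider global minimizers on a fine grid of polylogarithmic size, with a polynomial bound $K\le n^{1-a}$ on the model size. If the active covariates are categorical, the number of false groups is $K^{U+o(1)}$, where $U$ is uniform on $(0,1)$. This holds although the true model is on the path, and for every validation size $m$ between $n^a$ and $\exp(n^{a/2})$. If the score has an atom and near ties at distance $u$ have probability of order $u^\gamma$, the same law holds with $K$ replaced by $N=\min\{K,nm^{-1/(1+\gamma)}\}$, provided that $N\ge n^a$. For such scores, selection is consistent if and only if $m\gg(n/\ln n)^{1+\gamma}$. In the log-uniform regime, we also find the Gumbel limit of the spurious AUC gain and the sharp tolerance that restores exact selection.

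**Keywords:** logistic regression; group sparsity; $l_{p,q}$ regularization; AUC; categorical variables; extreme values

**MSC:** 62J07; 62J12; 60G70

## 1. Introduction

A categorical covariate enters a regression through several dummy variables, which should be kept or dropped together. This motivates the group LASSO [1], its logistic version [2] and the nonconvex $l_{p,q}$ penalty [3]. For coefficient groups $\beta_{\mathcal G_j}$, that penalty is

$$\|\beta\|_{p,q}^q=\sum_j\|\beta_{\mathcal G_j}\|_p^q,\qquad p\ge1,\quad 0<q<1 .$$

Zhang, Wei and Liu [4] studied the model

$$\min_\beta\ F_\lambda(\beta):=f(\beta)+\lambda\|\beta\|_{p,q}^q,\qquad f(\beta)=\frac1n\sum_{i=1}^n\big[\ln(1+e^{X_i\beta})-y_iX_i\beta\big]. \tag{1}$$

They choose $\lambda$ by maximizing the AUC on held-out data. For a validation sample with $m_1$ positive and $m_0$ negative cases, $m=m_0+m_1$, this criterion is

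$$\hat A(\beta)=\frac12+\frac1{2m_0m_1}\sum_{y_i=1}\sum_{y_l=0}\operatorname{sgn}(X_i\beta-X_l\beta). \tag{2}$$

Their motivation is categorical data, while their simulations use continuous covariates. We ask what their tuning rule selects in the motivating case.

Categorical signals produce tied scores. A false group breaks these ties, however small its coefficient is. This changes (2) by order $m^{-1/2}$, at almost no cost in population AUC. We show that, along the path of (1), the change is approximately a stationary Gaussian process in the *logarithm* of the number of false groups. Its maximizer is asymptotically uniform. Under the assumptions of Section 2, this gives

$$\frac{\ln(\text{number of false groups})}{\ln N}\ \Longrightarrow\ \mathrm{Uniform}(0,1).$$

Here $N$ is the largest permitted model size for categorical signals. For other tied scores it may be smaller, and the law requires it to be at least a power of $n$. The limit does not depend on $p$, $q$, the group size or the covariance within groups.

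Cross-validated AUC was proposed for tuning MCP logistic regression in [5]. For squared error and likelihood, a dominant validation sample gives consistent selection under suitable conditions [6,7]. Our results show that this fails for the AUC when the signal is categorical. The closest distributional results that we know concern fixed dimension. Heller et al. [8] obtain a combination of chi-squared laws for the AUC difference of two nested models, and Lieli and Hsu [9] derive a nonstandard null law for the in-sample AUC with Bernoulli regressors. Neither treats a regularization path. The logarithmic change of time comes from Darling and Erdős [10], and the location of the maximum of a stationary process is studied in [11]. The main work here is to reduce the nonconvex path and its rank criterion to such a process.

Section 2 proves the limit law and the consistency threshold. Section 3 gives a corrected tuning algorithm. Section 4 contains two examples, and Section 5 concludes.

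We write $|\cdot|$ for the Euclidean norm or the size of a set, $[k]=\{1,\dots,k\}$, $L=\ln n$ and $\sigma(s)=1/(1+e^{-s})$. The standard normal distribution function is $\Phi$. Constants $c,C>0$ depend only on fixed quantities, $n$ is large, and "whp" means with probability tending to one.

## 2. Theoretical Analysis

Write $X=(x^T,z^T)$, $\beta=(\alpha,v)$ and $\bar\beta=(\bar\alpha,0)$. The vector $x$ consists of an unpenalized intercept and $S\ge1$ active groups. The vector $z$ consists of $r$ noise groups $z_j\in\mathbb R^g$. The true score is $\eta=x^T\bar\alpha$, and $\eta'$ is an independent copy of it. All training and validation observations are independent and identically distributed.

**(A1) Model.** The vector $x$ is bounded, $Exx^T$ is nonsingular, and $P(y=1\mid x,z)=\sigma(\eta)$. No active group is redundant: $\eta$ is not a function of the coordinates of $x$ outside that group. The $z_j$ are independent $N(0,\Sigma)$ vectors, independent of $x$, with $\Sigma\succ0$. The law of $x$ and the quantities $\bar\alpha,\Sigma,g,p,q$ are fixed.

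**(A2) Ties.** We have $P(\eta=\eta')>0$. Moreover, either

$$P(0<|\eta-\eta'|\le u)\asymp u^\gamma\qquad(0<u\le1)$$

for some $\gamma\in(0,\infty)$, or this probability vanishes for small $u$. In the latter case we put $\gamma=\infty$.

**(A3) Sizes and grid.** For a fixed $a\in(0,1/4]$,

$$n^a\le r\le n^{1/a},\qquad n^a\le K\le\min\{n^{1-a},r+S+1\},\qquad n^a\le m\le\exp(n^{a/2}).$$

The grid $\Lambda\subset(0,\infty)$ has at most $L^{1/a}$ points and may depend on the training sample. Every point of $[1/n,1]$ is within a factor $1+L^{-2}$ of it.

**Definition 1.** Let $\hat\beta_\lambda=(\hat\alpha_\lambda,\hat v_\lambda)$ be a global minimizer of (1) among vectors with at most $K$ nonzero groups, chosen using the training sample. Let $k_\lambda$ be its number of nonzero noise groups. A point $\lambda\in\Lambda$ is a *candidate* if $\hat\beta_\lambda$ has fewer than $K$ nonzero groups. The tuned value $\hat\lambda$ is any candidate maximizing $\hat A(\hat\beta_\lambda)$.

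When $r+S+1\le n^{1-a}$, the choice $K=r+S+1$ gives the unrestricted problem (1). Put $\pi_l=P(y=l)$ and

$$N_0=nm^{-1/(1+\gamma)},\qquad N=\min\{K,N_0\},\qquad \varsigma^2=\frac1{12\pi_0^2\pi_1^2}\sum_{e}P(\eta=e)^3\sigma'(e), \tag{3}$$

where the sum runs over the atoms of $\eta$. For $\gamma=\infty$ we have $N=K$. The normalized AUC gain is

$$H_\lambda=\sqrt m\,\big(\hat A(\hat\beta_\lambda)-\hat A(\bar\beta)\big).$$

Assumptions (A1)–(A3) hold throughout. We whiten the noise groups, so that $z\sim N(0,I)$. This replaces their $l_p$ norm by another fixed norm and changes Euclidean errors by bounded factors. We first record the results that we cite.

**Lemma 1.**

(i) ([12], Section 5; see also [13].) *A two-sample U-statistic is an average of sample means, each with $\min(m_0,m_1)$ independent terms. Hence Bernstein's inequality and the VC bound on expected suprema apply with this sample size.*

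(ii) ([14], Proposition 2.1.) *Let $m$ independent centered vectors in $\mathbb R^d$ have uniformly bounded coordinates, and let their normalized sum have unit coordinate variances. Its rectangle probabilities differ from those of the Gaussian vector with the same covariance by at most $C(\ln^7(dm)/m)^{1/6}$.*

(iii) ([15]; [16], Theorem 12.3.5.) *Let $Z$ be a continuous stationary standard Gaussian process. Suppose that its correlation satisfies $\rho(s)=1-c_*|s|+o(|s|)$ at zero, $\rho(s)<1$ for $s\ne0$, and $\rho(s)\ln s\to0$ at infinity. Then*

$$\sqrt{2\ln T}\max_{[0,T]}Z-2\ln T-\tfrac12\ln\ln T-\ln(c_*/\sqrt\pi)\Longrightarrow\Gamma,\qquad P(\Gamma\le u)=e^{-e^{-u}}.$$

(iv) ([16], Theorem 4.2.1.) *If two standard Gaussian vectors differ only in correlations of modulus at most $1/2$, their distribution functions differ by at most $C$ times the sum of the absolute changes.*

The next lemma localizes the minimizers by a standard uniform Hessian argument; compare [17]. Put $\delta=n^{-a/3}$, $w=E\sigma'(\eta)$ and $\lambda_*=C_*(L/n)^{1-q/2}$, with $C_*$ sufficiently large.

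**Lemma 2.** *Whp, minimizers exist for all $\lambda>0$ and the following hold.*

(i) *If $\lambda\ge\lambda_*$, then $\hat v_\lambda=0$.*

(ii) *If $\lambda\le2\lambda_*$, then $|\hat\beta_\lambda-\bar\beta|\le C\sqrt{KL/n}$, all active groups are selected, and*

$$|\hat\alpha_\lambda-\bar\alpha|\le C\big(|\nabla_\alpha f(\bar\beta)|+\lambda+\delta|\hat v_\lambda|\big)\le C\big(n^{-1/2}\ln L+\delta|\hat v_\lambda|\big). \tag{4}$$

(iii) *Let $\beta$ be within a fixed multiple of $\sqrt{KL/n}$ of $\bar\beta$. On the intercept and any $3K$ groups containing the support of $\beta$, the Hessian $\nabla^2f(\beta)$ is within $\delta$ of $E\nabla^2f(\bar\beta)$ in operator norm. The latter matrix has $(\alpha,v)$ block $0$ and $(v,v)$ block $wI$.*

**Proof.** Fix $R$. On $|\beta|\le R$, the expected Hessian is bounded below by $c_RI$ and is Lipschitz in operator norm. Both facts follow from the nondegeneracy and sub-Gaussianity of $X$.

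Each quadratic form of the sample Hessian is an average of subexponential variables. The supports of size $3K$, together with $n^{-3}$-nets for $\beta$ and for unit vectors on them, number $e^{O(KL)}$. On these supports the sample Hessian is whp $n^2$-Lipschitz. Bernstein's inequality therefore bounds all restricted deviations by $C\sqrt{KL/n}$. This proves (iii) and restricted strong convexity on fixed balls.

Given the $(x_i,y_i)$, the gradient $\nabla_{v_j}f(\alpha,0)$ is centered Gaussian with coordinate variances at most $1/n$. A net in $\alpha$ and Chebyshev's inequality give, whp,

$$\max_j\sup_{|\alpha|\le R}|\nabla_{v_j}f(\alpha,0)|\le C\sqrt{L/n},\qquad|\nabla_\alpha f(\bar\beta)|\le n^{-1/2}\ln L .$$

Thus, by convexity, every feasible $\bar\beta+\Delta$ satisfies

$$f(\bar\beta+\Delta)\ge f(\bar\beta)-C\sqrt{KL/n}\,|\Delta|+c\min\{|\Delta|,|\Delta|^2\}.$$

Since $F_\lambda(0)=\ln2$, minimizers exist and lie in a fixed ball. On that ball,

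$$F_\lambda(\alpha,v)-F_\lambda(\alpha,0)\ge\sum_j\big(c|v_j|^2+c\lambda|v_j|^q-C\sqrt{L/n}\,|v_j|\big).$$

The inequality $u^2+\lambda u^q\ge\lambda^{1/(2-q)}u$ proves (i).

For $s>0$ and $s'\ge0$ we have $s^q-s'^q\le s^{q-1}|s-s'|$. Hence moving $\alpha$ away from $\bar\alpha$ lowers the penalty by at most $C\lambda|\alpha-\bar\alpha|$. Comparison with $\bar\beta$ gives $|\hat\beta_\lambda-\bar\beta|\le C(\sqrt{KL/n}+\lambda)$. Since $q<1$, we have $\lambda_*=o(n^{-1/2})$, so all active groups are nonzero in case (ii). The point $(\bar\alpha,\hat v_\lambda)$ is then feasible. Comparison with it, using (iii), gives (4). $\square$

Fix a grid point $\lambda^\circ\in[\lambda_*,2\lambda_*]$. By Lemma 2, it selects exactly the true groups whp, and $|\hat\beta_{\lambda^\circ}-\bar\beta|^2=O_P(1/n)$.

To describe the noise coefficients, put

$$\hat w=\frac1n\sum_i(y_i-\sigma(\eta_i))^2,\qquad \xi_j=\frac{\sum_i(y_i-\sigma(\eta_i))z_{ij}}{\sqrt{n\hat w}},\qquad \hat b=\sqrt{n\hat w}\,\hat v_\lambda .$$

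The $\xi_j$ are independent $N(0,I_g)$ vectors. Whp, $|\hat w-w|\le\delta$ and $\max_j|\xi_j|\le C\sqrt L$.

Let $h$ be the whitened group norm, scaled to have minimum $1$ on the unit sphere. Put

$$\kappa=\frac{2(1-q)}{2-q},\qquad c_q=\frac{\kappa^{2-q}}{2(1-q)},\qquad \psi(\varrho)=\frac\varrho2+c_q\varrho^{q-1}.$$

The strictly convex function $\psi$ has minimum $\psi(\kappa)=1$. This is the usual scalar bridge threshold [18].

In the objective $nF_\lambda$, a noise block $b$ has penalty $c_qt^{2-q}h(b)^q$. This defines a parameter $t\asymp\sqrt n\,\lambda^{1/(2-q)}$, proportional to $\lambda^{1/(2-q)}$ for given data. We take $C_*$ so large that $t>2\max_j|\xi_j|$ at $\lambda_*$. Define

$$Q_t(b;\xi)=\tfrac12|b|^2-\xi^Tb+c_qt^{2-q}h(b)^q,\qquad M(\xi)=\max_{|u|=1}\frac{\xi^Tu}{h(u)^{q/(2-q)}}.$$

The function $M$ is a norm, and $|\xi^Tu_0|\le M(\xi)\le|\xi|$ for some unit vector $u_0$. For a unit vector $u$, with $t_u=t\,h(u)^{q/(2-q)}\ge t$,

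$$Q_t(\varrho u;\xi)=\varrho\,\big[t_u\psi(\varrho/t_u)-\xi^Tu\big]. \tag{5}$$

In particular, zero is the only minimizer when $M(\xi)<t$, and zero is not a minimizer when $M(\xi)>t$.

**Lemma 3.** *Put $\epsilon=n^{-a/8}$. Whp, every candidate $\lambda\le2\lambda_*$, with $k=k_\lambda$, has the following properties. We have $|\hat b|^2\le CkL$, and nonzero blocks satisfy $|\hat b_j|\ge ct$. There is a set $B$ with*

$$|B|+\sum_{j\in B}(|\hat b_j|^2+|\xi_j|^2)\le\epsilon k,$$

*outside which $\hat b_j$ minimizes $Q_t(\cdot\,;\xi_j)$ to within $\epsilon$. For $j\notin B$ and $t\ge1/\ln L$:*

(a) *if $\hat b_j\ne0$, then $M(\xi_j)\ge t-C\epsilon/t$ and $|\hat b_j|\le C|\xi_j|$;*

(b) *if $\hat b_j=0$, then $M(\xi_j)\le t+C\epsilon/t$;*

(c) *if $\hat b_j\ne0$ and $t\ge1$, then $|\hat b_j-\kappa\xi_j|^2\le C(|\xi_j|^2-t^2+C\epsilon)$.*

*The bound on $B$ and assertion (a) also hold for grid points $\lambda\le2\lambda_*$ that are not candidates.*

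**Proof.** Set block $j$ of $\hat\beta_\lambda$ to zero, and write the gradient of $nf$ in $b_j$ at that point as $-\xi_j-e_j$. Lemma 2(iii) and (4) give

$$\sum_{j\in J}|e_j|^2\le C\delta^2(|\hat b|^2+L)\qquad\text{whenever }|J|\le K .$$

With the other blocks fixed, the objective in block $j$ is $Q_t(b;\xi_j+e_j)+O(\delta|b|^2)$, up to an additive constant.

Comparison with zero gives $|\hat b_j|\le4|\xi_j+e_j|$. Summing over nonzero blocks gives $|\hat b|^2\le CkL$. The displayed sum is therefore at most $C\delta^2L(k+1)$.

Let $B=\{j:|e_j|>\sqrt\delta\}$. It cannot contain $K$ indices, so $|B|\le C\delta L(k+1)$. It is empty if $k=0$. The asserted bound on $B$ follows.

For a candidate, any one block can be changed without violating the size restriction. For other grid points, this is true of the nonzero blocks. If $j\notin B$, both $\hat b_j$ and the minimizers of $Q_t(\cdot\,;\xi_j)$ have norm $O(\sqrt L)$. On that ball the two block objectives differ by $O(\sqrt\delta L)=o(\epsilon)$. This proves near-optimality.

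As in [19], the second derivative along the ray through a nonzero block is nonnegative. Hence $2|\hat b_j|^2\ge q(1-q)c_qt^{2-q}|\hat b_j|^q$, which gives $|\hat b_j|\ge ct$.

Write $\hat b_j=\varrho u\neq0$. By (5) and near-optimality,

$$t\psi(\varrho/t)\le t_u\psi(\varrho/t_u)\le\xi_j^Tu+C\epsilon/t. \tag{6}$$

The bounds $\psi\ge1$ and $\psi(s)\ge s/2$ give (a). If $M(\xi_j)>t$, use the maximizing direction in $M$ and the radius $\kappa t_u$. The value of $Q_t$ is then at most $-\kappa t(M(\xi_j)-t)$. This proves (b).

Assertion (c) follows from (a) if $|\xi_j|\ge2t$. Otherwise $\varrho/t$ lies in a fixed compact subset of $(0,\infty)$, on which $\psi(s)\ge1+c(s-\kappa)^2$. Then (6) gives

$$(\varrho-\kappa t)^2\le C(t|\xi_j|-t^2+C\epsilon),\qquad|\xi_j-tu|^2\le|\xi_j|^2-t^2+C\epsilon .$$

Since $t|\xi_j|-t^2\le(|\xi_j|^2-t^2)/2$, assertion (c) follows. $\square$

Label the noise groups in decreasing order of $M(\xi_j)$. Let $\xi_J$ keep the blocks in $J$ and set the others to zero. Define

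$$V_k=|\xi_{[k]}|^2,\qquad u_k=\xi_{[k]}/\sqrt{V_k},\qquad s_k=\ln V_k .$$

These directions have an exactly stationary geometry:

$$u_k^Tu_l=e^{-|s_k-s_l|/2},\qquad|u_k-u_l|^2\le|s_k-s_l| . \tag{7}$$

Let $G(t)$ be the probability that a standard Gaussian vector has $M$-norm greater than $t$, and put $\zeta_k=G(M(\xi_k))$.

**Lemma 4.** *We have $\ln G(t)=-t^2/2+O(\ln(t+2))$ and $|t(\ln G)'(t)|\le C(1+t^2)$. Whp:*

(i) *$|r\zeta_k/k-1|\le L^{-1/3}$ for $k\ge L$, $\ \zeta_{k+1}/\zeta_k\ge1+L^{-3}$ for $k\le L$, and $\zeta_2/\zeta_1\ge1+L^{-1/2}$;*

(ii) *for all $k$, $M(\xi_k)^2=2\ln(r/k)+O(\ln L)$, and every set $J$ of $k$ groups satisfies $|\xi_J|^2\le k(2\ln(r/k)+C\ln L)$;*

(iii) *if $\ln(r/k)\ge L^{1/20}$, then $k\ln(r/k)\le V_k\le CkL$, and $|J\triangle[k]|=O(L^{-1/3}k)$ implies $|\xi_J-\xi_{[k]}|^2=O(L^{-1/3}V_k)$.*

**Proof.** The tail $G$ lies between a one-dimensional Gaussian tail and the tail $\bar F$ of a $\chi_g$ variable. Also, $G(t)=E\bar F(t/M(\Theta))$ with $\Theta$ uniform on the sphere, where $M(\Theta)\ge c$. The inequality $s|\bar F'(s)|\le C(1+s^2)\bar F(s)$ gives the derivative bound.

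The $\zeta_k$ are uniform order statistics. They can be written as $E_k/E_{r+1}$, where $E_k$ is a sum of $k$ independent standard exponentials. Kolmogorov's inequality on dyadic blocks gives $\sup_{k\ge L}|E_k/k-1|=O_P(L^{-1/2})$. Each $k\ln(\zeta_{k+1}/\zeta_k)$ is standard exponential. A union bound now proves (i).

The strong law gives $\max_k|\ln(r\zeta_k/k)|\le\ln L$ whp. The same holds for the order statistics obtained from $|\xi_j|$. Inverting the tails and summing proves (ii). Assertion (iii) follows from (ii), from $V_k\ge kM(\xi_k)^2$, and from the bound in (ii) applied to $J\triangle[k]$. $\square$

Put $t_0=L^{1/30}$. When $k_\lambda\ge1$, write $\hat u_\lambda=\hat b/|\hat b|$. The following proposition describes the path.

**Proposition 1.** *Whp, the following hold.*

(i) *Every candidate with $k=k_\lambda\ge1$ and $t\ge t_0$ satisfies $\ln(r/k)\ge L^{1/20}$ and*

$$|\hat b-\kappa\xi_{[k]}|\le L^{-1/40}\sqrt{V_k}.$$

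(ii) *For each $k\in[2L,Ke^{-\sqrt L}]$, some candidate has $k_\lambda=k(1+O(L^{-1/3}))$. Some candidate has $k_\lambda=1$.*

(iii) *Candidates with $t<t_0$ have $k_\lambda\ge r\exp(-L^{1/15})$. Their directions are covered by $L^{1/3}$ balls of radius $o(1)$.*

(iv) *Every candidate with $k_\lambda\ge1$ satisfies $|\hat b|^2\ge cL\min\{k_\lambda,\sqrt r\}$.*

**Proof.** Suppose first that $t\ge1/\ln L$. Let $J$ be the set of nonzero noise groups and $k=|J|$. Let $k_-$ count the groups with $M>t+C\epsilon/t$, and let $k_+$ count those with $M\ge t-C\epsilon/t$. Lemma 3 gives

$$[k_-]\setminus B\subseteq J\subseteq[k_+]\cup B. \tag{8}$$

For $k\ge1$, we get $k_-\le2k$ and $k_+\ge k/2$. Lemma 4(ii) then gives

$$t^2=2\ln(r/k)+O(\ln L). \tag{9}$$

If $k=0$, then $B$ is empty and $k_-=0$, which is impossible for $t\le t_0$.

*(i)* If $k_+\ge k_-+2$, the derivative bound for $G$ gives $\zeta_{k_+}/\zeta_{k_-+1}<1+L^{-3}$. By Lemma 4(i), we then have $k_-+1>L$ and $k_+-k_-=O(L^{-1/3}k)$. If $k_+\le k_-+1$ and $B$ is empty, then $J=[k]$. In the remaining case, $k_+-k_-\le|B|$. Thus (8) always gives $|J\triangle[k]|=O(L^{-1/3}k)$.

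Sum Lemma 3(c), and use Lemma 4(ii) and (9). This gives $|\hat b-\kappa\xi_J|^2\le Ck\ln L$. Since $V_k\ge ckt^2$, Lemma 4(iii) yields

$$|\hat b-\kappa\xi_{[k]}|^2\le C\big(t^{-2}\ln L+L^{-1/3}\big)V_k ,$$

which proves (i).

*(ii)* Choose a grid point whose $t$ is within a factor $1+CL^{-2}$ of $M(\xi_k)$. Then $G(t\pm C\epsilon/t)=\zeta_k(1+O(1/L))$, so $k_\pm=k(1+O(L^{-1/3}))$. The right inclusion in (8) holds for all grid points and shows that this one is a candidate. Both inclusions now give the result.

To obtain $k_\lambda=1$, take the largest grid value of $t$ below $(1-L^{-2})M(\xi_1)$. The gap between $\zeta_1$ and $\zeta_2$ gives $k_-=k_+=1$, and the same argument applies.

*(iii)* If $t\le1/\ln L$, compare $\hat b_j$ with $\xi_j$ in $Q_t$. Outside $B$,

$$\tfrac12|\hat b_j-\xi_j|^2\le Ct^{2-q}|\xi_j|^q+\epsilon .$$

Hence $|\hat b-\xi|^2=o(r)$, while $|\xi|^2\sim gr$. One ball covers these directions, and $k\ge cr/L$ because $|\hat b|^2\le CkL$. For the other values of $t$, the lower bound on $k$ follows from (9).

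Put $\ell=L^{-1/8}$. Cover $[1/\ln L,t_0]$ by $O(L^{1/4}\ln L)$ deterministic intervals $[t,(1+\ell^2)t]$. Fix one, and let $b_j^*$ minimize $Q_t(\cdot\,;\xi_j)$ at its left endpoint. Consider any candidate whose parameter lies in this interval.

Outside $B$, both $\hat b_j$ and $b_j^*$ vanish unless $M(\xi_j)>t/(1+\ell^2)$. That event has probability at most $2G(t)$. When it occurs, both blocks have norm $O(|\xi_j|)$ and minimize $Q_t$ to within $C\ell^2|\xi_j|^2$.

The function $\Psi(\xi)=-\min_bQ_t(b;\xi)$ is convex, and $0\le\Psi(\xi)\le\frac12|\xi|^2\mathbf 1\{M(\xi)>t\}$. Any $\epsilon'$-minimizer $b$ at $\xi$ satisfies $\Psi(\xi+d)\ge\Psi(\xi)+b^Td-\epsilon'$. Apply this to the two blocks with opposite coordinate shifts of length $\ell$. We obtain

$$\ell\,|\hat b_j-b_j^*|\le\mathcal D(\xi_j)+C\ell^2|\xi_j|^2,\qquad \mathcal D(\xi)=\sum_{i=1}^g\big[\Psi(\xi+\ell\mathbf e_i)+\Psi(\xi-\ell\mathbf e_i)-2\Psi(\xi)\big]\ge0 .$$

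For a standard Gaussian $\xi$, a shift of the density gives

$$E\mathcal D(\xi)=\sum_iE\big[\Psi(\xi)\big(2e^{-\ell^2/2}\cosh(\ell\,\mathbf e_i^T\xi)-2\big)\big]\le C\ell^2E\big[|\xi|^4e^{\ell|\xi|};M(\xi)>t\big]\le C\ell^2(1+t)^4G(t).$$

The last step uses polar coordinates and $\ell t\le1$.

Here $G(t)=r^{-o(1)}$. By Chebyshev's inequality, the sums over $j$ of $\mathcal D(\xi_j)$ and of the truncated powers of $|\xi_j|$ used below are within $r^{2/3}$ of their means. This holds whp for all the intervals at once. Consequently,

$$\sum_{j\notin B}|\hat b_j-b_j^*|\le C\ell(1+t)^4rG(t),\qquad\sum_{j\notin B}|\hat b_j-b_j^*|^3\le C(1+t)^3rG(t).$$

The set $B$ contributes $O(\epsilon r)$ to the squared distance. Nonzero $b_j^*$ have norm at least $ct$, by the same second-derivative argument as before, so $|b^*|^2\ge ct^2rG(t)$. The Cauchy–Schwarz inequality gives

$$\frac{|\hat b-b^*|^2}{|b^*|^2}\le C\ell^{1/2}\frac{(1+t)^{7/2}}{t^2}+o(1)=o(1)$$

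uniformly. This proves (iii).

*(iv)* For $t\ge t_0$, use (i), the monotonicity of $V_k$, and $V_k\ge ckL$ for $k\le\sqrt r$. For $t<t_0$, the preceding bounds give $|\hat b|^2\ge r^{1-o(1)}$. $\square$

We next turn to the criterion. Let $A(\beta)$ be the population AUC and $D(\beta)=A(\bar\beta)-A(\beta)$.

**Proposition 2.** *We have $D\ge0$. If $\gamma=\infty$, then $D(\beta)\le C\exp(-c/|\beta-\bar\beta|^2)$. If $\gamma<\infty$, then $D(\beta)\le C|\beta-\bar\beta|^{1+\gamma}$, and*

$$D(\beta)\ge c|v|^{1+\gamma}\qquad\text{when }|\alpha-\bar\alpha|\le|v|\le1 .$$

*For every $\gamma$, $D(\alpha,0)\ge c$ whenever $\alpha$ omits an active group.*

**Proof.** Symmetrization gives the usual excess ranking risk formula [13]:

$$D(\beta)=\frac1{4\pi_0\pi_1}E\Big[|\sigma(\eta)-\sigma(\eta')|\big(1-\operatorname{sgn}(\eta-\eta')\operatorname{sgn}(X\beta-X'\beta)\big)\Big].$$

A pair contributes only if $0<|\eta-\eta'|\le C|\beta-\bar\beta|(1+|Z|)$, where $Z$ is standard normal and independent of $x,x'$. Assumption (A2) gives both upper bounds.

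For a small fixed $c_1$, the event $c_1|v|<|\eta-\eta'|\le|v|$ has probability at least $c|v|^\gamma$. On it, $|\sigma(\eta)-\sigma(\eta')|\ge c|v|$, and the Gaussian term reverses the order with probability at least $c$. This proves the lower bound.

Suppose that group $j$ is omitted. By (A1), there is a number such that, with positive probability, the law of $\eta$ given $x_{-j}$ has mass on both sides of it. Thus both signs of $\eta-\eta'$ are conditionally possible on a set of pairs $(x_{-j},x'_{-j})$ of positive probability. The fitted sign is fixed by that pair. The formula gives a positive lower bound independent of $\alpha$. $\square$

Let $\mathcal F$ be generated by the training sample and the validation variables $(x_i,y_i)$. Sums over $i$ now refer to the validation sample. With $p_l(e)=P(\eta=e\mid y=l)$, define

$$\omega_i=(2y_i-1)\frac{p_{1-y_i}(\eta_i)}{m_{y_i}},\qquad W(u)=\frac{\sqrt{12}}{|\omega|}\sum_i\omega_i\big(\Phi(u^Tz_i)-\tfrac12\big),\qquad|u|=1 .$$

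Whp, $m|\omega|^2/12=\varsigma^2+O(m^{-1/3})$ and $\max_i|\omega_i|/|\omega|\le Cm^{-1/2}$. Given $\mathcal F$, the process $W$ is centered, and the classical Spearman formula gives

$$\operatorname{Cov}(W(u),W(u'))=\tfrac6\pi\arcsin(u^Tu'/2). \tag{10}$$

Bernstein's inequality gives

$$P(|W(u)|>s\mid\mathcal F)\le2\exp\Big(-\frac{s^2}{2+Cs/\sqrt m}\Big). \tag{11}$$

Increments have variance at most $C|u-u'|^2$. Hence, for any $\mathcal F$-measurable list of $L^{O(1)}$ directions, whp,

$$|W(u)|\le C\sqrt{\ln L},\qquad|W(u)-W(u')|\le C|u-u'|\sqrt{\ln L}+n^{-c} \tag{12}$$

throughout the list.

**Proposition 3.** *Whp, uniformly over candidates with $k_\lambda\ge1$,*

$$H_\lambda=\varsigma W(\hat u_\lambda)-\sqrt m\,D(\hat\beta_\lambda)+O(L^{-1/7}). \tag{13}$$

*There is an $\mathcal F$-measurable $Y=O_P(1)$ such that $|H_\lambda+\sqrt m\,D(\hat\beta_\lambda)|\le Y$ for all candidates with $k_\lambda=0$.*

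**Proof.** Condition on the training sample and the validation labels. Let $k_\lambda\ge1$ and $u=\hat u_\lambda$. The kernel of $\hat A(\hat\beta_\lambda)-\hat A(\bar\beta)$ is the sum of

$$\chi_u=\tfrac12\mathbf 1\{\eta=\eta'\}\operatorname{sgn}\big(u^T(z-z')\big)$$

and a bounded remainder. Since $E\chi_u=0$, the remainder has mean $-D(\hat\beta_\lambda)$.

The class-conditional laws have bounded densities with respect to the unconditional law. By (4) and Proposition 1(iv), the remainder is nonzero on tied pairs with probability at most

$$C|\hat\alpha_\lambda-\bar\alpha|/|\hat v_\lambda|\le CL^{-1/3}.$$

On untied pairs, the probability is at most $CP(0<|\eta-\eta'|\le\sqrt\delta)+Ce^{-c/\delta}\le n^{-c}$. Lemma 1(i) and a union bound over $\Lambda$ bound the centered remainder statistic by $O(L^{-1/7}m^{-1/2})$.

The Hoeffding projection of the statistic with kernel $\chi_u$ is $\sum_i\omega_i(\Phi(u^Tz_i)-\frac12)$. Its degenerate part has variance $O(m^{-2})$. By Chebyshev's inequality, that part is whp $O(m^{-3/4})$ over the whole grid. Together with (12), this proves (13).

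For the last assertion, take $Y=2\sqrt m\sup_\alpha|\hat A(\alpha,0)-A(\alpha,0)|$. The kernels are differences of halfspace indicators in fixed dimension, so Lemma 1(i) gives $Y=O_P(1)$. $\square$

If $\gamma<\infty$, then (4) and Propositions 1 and 2 give

$$\sqrt m\,D(\hat\beta_\lambda)\asymp\big(|\hat b|^2/N_0\big)^{(1+\gamma)/2}\qquad(k_\lambda\ge1). \tag{14}$$

If $\gamma=\infty$, then $\sqrt m\,D(\hat\beta_\lambda)\le C\sqrt m\exp(-cn^a/L)\le L^{-1}$ for all $\lambda\le2\lambda_*$.

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A3) and $N\ge n^a$, and put $T=\ln N$. Whp, $\hat\beta_{\hat\lambda}$ contains all active groups, and*

$$\left(\frac{\ln k_{\hat\lambda}}{\ln N},\ \ \frac{\sqrt{2\ln T}}{\varsigma}H_{\hat\lambda}-2\ln T-\frac12\ln\ln T-\frac12\ln\frac3{\pi^3}\right)\Longrightarrow(U,\Gamma),$$

*where $U$ is uniform on $(0,1)$, $\Gamma$ is standard Gumbel, and they are independent. Moreover,*

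$$n|\hat\beta_{\hat\lambda}-\bar\beta|^2=k_{\hat\lambda}N^{o_P(1)} .$$

**Proof.** Note that $T\asymp L$.

*Step 1: families with few directions.* Suppose that the directions of a family of candidates are covered by $L^\theta$ $\mathcal F$-measurable balls of radius $o(1)$, where $\theta>0$ is fixed. Apply (11) to one direction in each ball and (12) within the balls. Since $D\ge0$, formula (13) gives, over this family,

$$\max H_\lambda\le(\varsigma+o_P(1))\sqrt{2\theta\ln L}. \tag{15}$$

For $t\ge t_0$, Lemma 4(iii) gives $s_k=\ln k+O(\ln L)$. By (7) and Proposition 1(i), the candidates with $t\ge t_0$ and $k_1\le k_\lambda\le k_2$ are covered by

$$O\big((\ln(k_2/k_1)+\ln L)\ln L\big) \tag{16}$$

balls of radius $o(1)$.

*Step 2: Gaussian approximation.* Let $I=[k_1,k_2]$ be a deterministic interval of integers with $k_1\ge L^3$ and $2k_1\le k_2\le Ne^{-\sqrt L}$. Candidates with $k_\lambda\in I$ have $t\ge t_0$, by Proposition 1(iii). They also have $\sqrt m\,D\le L^{-1}$, by (14) and the sentence following it.

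On $I$, the gaps $s_{k+1}-s_k$ are $O(L^{-2})$. Choose $O(L^2)$ indices in $I$ whose $s_k$ form a $2/L$-net of $[s_{k_1},s_{k_2}]$. By Proposition 1(i) and (7), each candidate direction is within $CL^{-1/40}$ of a net direction. The converse follows from Proposition 1(ii) and Lemma 4(iii), moving $k$ slightly inward at the endpoints. Thus (12) and (13) give, whp,

$$\max_{k_\lambda\in I}H_\lambda/\varsigma=\max_{\rm net}W(u_k)+O(L^{-1/50}). \tag{17}$$

By (7) and (10), the variables $W(u_k)$ have the same conditional covariance as $Z(s_k)$. Here $Z$ is the stationary Gaussian process with correlation

$$\rho(s)=\frac6\pi\arcsin\Big(\frac12e^{-|s|/2}\Big)=1-\frac{\sqrt3}\pi|s|+o(|s|).$$

Conditionally on $\mathcal F$, Lemma 1(ii) replaces the net variables by $Z(s_k)$, with an $o(1)$ error in rectangle probabilities. This can be done jointly for two intervals.

We have $E(Z(s)-Z(s'))^2\le C|s-s'|$. The standard Gaussian modulus bound therefore shows that the maximum of $Z$ over the net differs from its maximum over $[s_{k_1},s_{k_2}]$ by $O_P(\sqrt{\ln L/L})$. All these errors are $o_P((\ln L)^{-1/2})$, so Lemma 1(iii) applies to (17) whenever the interval has length at least a power of $L$.

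*Step 3: two long windows.* Fix $\vartheta\in(0,1)$ and take the integers in

$$I_1=[e^{\sqrt L},N^\vartheta e^{-\sqrt L}],\qquad I_2=[N^\vartheta e^{\sqrt L},Ne^{-\sqrt L}].$$

The corresponding intervals of $s$ have lengths $\vartheta T+O(\sqrt L)$ and $(1-\vartheta)T+O(\sqrt L)$. They are at least $\sqrt L$ apart. By Lemma 1(iv), making the two Gaussian nets independent changes their distribution function by $O(L^4e^{-\sqrt L/2})$.

Under the normalization in the theorem, the two maxima in (17) therefore converge jointly to

$$\Gamma_1+\ln\vartheta,\qquad\Gamma_2+\ln(1-\vartheta),$$

with independent standard Gumbel variables $\Gamma_1,\Gamma_2$. In particular, both maxima of $H_\lambda$ equal $(\varsigma+o_P(1))\sqrt{2\ln L}$.

*Step 4: the other candidates.* Those with $k_\lambda=0$ have $H_\lambda\le Y=O_P(1)$.

Next consider the candidates with $t<t_0$, together with those having $1\le k_\lambda\le Ne^{\sqrt L}$ outside $I_1\cup I_2$. By Proposition 1(iii) and (16), they are covered by $L^{2/3}$ balls of radius $o(1)$. By (15), none of them is selected, whp.

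A remaining candidate has $t\ge t_0$ and $k_\lambda>Ne^{\sqrt L}$. Since $k_\lambda<K$, this requires $\gamma<\infty$ and $N=N_0$. Formula (14) gives $\sqrt m\,D\ge ce^{\sqrt L/2}$. By (12) and (13), such candidates are not selected either.

Hence $k_{\hat\lambda}\in I_1\cup I_2$ whp. Finally,

$$P\big(\Gamma_2+\ln(1-\vartheta)<\Gamma_1+\ln\vartheta\le u\big)=\vartheta e^{-e^{-u}},$$

which proves the joint limit. Lemma 2 shows that all active groups are present. The error formula follows from (4) and $ck_{\hat\lambda}\le|\hat b|^2\le Ck_{\hat\lambda}L$. $\square$

For $\gamma<\infty$, a very large validation sample eventually detects the loss in population AUC. The next theorem gives the exact size required. It does not assume $N\ge n^a$.

**Theorem 2.** *Assume (A1)–(A3) with $\gamma<\infty$. The probability that $\hat\beta_{\hat\lambda}$ selects exactly the true groups tends to one if and only if*

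$$m\left(\frac{\ln n}{n}\right)^{1+\gamma}\longrightarrow\infty .$$

**Proof.** Put $\Omega=\sqrt m\,(L/n)^{(1+\gamma)/2}$ and suppose that $\Omega\to\infty$. By (4) and Propositions 2 and 3, we have $H_{\lambda^\circ}\ge-Y-o(\Omega)$.

For $k_\lambda\ge1$, formulas (13) and (14) and Proposition 1(iv) give

$$H_\lambda\le\varsigma W(\hat u_\lambda)-c\,\Omega\min\{k_\lambda,\sqrt r\}^{1/2}+o(1).$$

If $k_\lambda>L$, the first term is $O(\sqrt{\ln L})$ by (12). If $k_\lambda\le L$, it equals $\varsigma W(u_{k_\lambda})+o(1)$, and (11) gives $\max_{k\le L}|W(u_k)|/\sqrt k=O_P(1)$. Thus, whp, every candidate with a false group has $H_\lambda\le-c\Omega/2$.

A candidate missing an active group has $\hat v_\lambda=0$ by Lemma 2. It therefore has $H_\lambda\le Y-c\sqrt m$, and $\Omega=o(\sqrt m)$. Both kinds of incorrect candidate lose to $\lambda^\circ$.

Conversely, pass to a subsequence on which $\Omega$ is bounded. By Proposition 1(ii), some candidate has $k_\lambda=1$. By (13) and (14), it satisfies $H_\lambda\ge\varsigma W(\hat u_\lambda)-C$. Given $\mathcal F$, the variable $W(\hat u_\lambda)$ is asymptotically standard normal, while $Y$ is $\mathcal F$-measurable and tight. Hence $H_\lambda>Y$ with probability bounded away from zero. On that event, this candidate beats every candidate without false groups. $\square$

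**Remark 1.** Theorem 1 describes a failure of tuning. On the same grid, $\lambda^\circ$ has the correct support and squared error $O_P(1/n)$. The tuned fit has squared error $N^{U+o(1)}/n$, so even its exponent is random.

## 3. Tuning Algorithm

A common safeguard is to choose the smallest model whose criterion is close to the best value. The following algorithm does this with a tolerance $\tau_n\ge0$.

---

**Algorithm 1.** AUC tuning with a tolerance.

- Step 1: Obtain $\hat\beta_\lambda$ for $\lambda\in\Lambda$ and keep the candidates.
- Step 2: Compute their validation AUCs and the maximum $\hat A_{\max}$.
- Step 3: Among candidates with $\hat A(\hat\beta_\lambda)\ge\hat A_{\max}-\tau_n$, return one with the fewest nonzero groups. Call it $\tilde\lambda$.

---

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that $\tau_n\sqrt{m/(2\ln\ln N)}\to\mu\in[0,\infty)$ in probability.*

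(i) *If $\mu>\varsigma$, Algorithm 1 selects exactly the true groups whp.*

(ii) *If $\mu<\varsigma$, then*

$$\frac{\ln\ln k_{\tilde\lambda}}{\ln\ln N}\longrightarrow\Big(1-\frac\mu\varsigma\Big)^2\quad\text{in probability}.$$

**Proof.** By Theorem 1, a candidate qualifies in Step 3 of the algorithm when $H_\lambda$ reaches the level

$$(\varsigma-\mu+o_P(1))\sqrt{2\ln T}.$$

Candidates missing an active group have $H_\lambda\le Y-c\sqrt m$, so whp none qualifies. Since $N_0\ge n^a$, Propositions 2 and 3 give $H_{\lambda^\circ}=O_P(1)$. If $\mu>\varsigma$, then $\lambda^\circ$ qualifies whp. This proves (i).

If $\mu<\varsigma$, then whp no candidate with $k_\lambda=0$ qualifies. For fixed $\theta\in(0,1)$,

$$\max_{1\le k_\lambda\le\exp(T^\theta)}H_\lambda=(\varsigma+o_P(1))\sqrt{2\theta\ln T}.$$

The upper bound follows from (15) and (16). The lower bound follows from Step 2 of the proof of Theorem 1, with $I=[L^3,\exp(T^\theta)]$.

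Thus a qualifying candidate exists in this range when $\theta>(1-\mu/\varsigma)^2$, and none exists when $\theta<(1-\mu/\varsigma)^2$. For $\mu=0$, the upper bound in (ii) follows from $k_{\tilde\lambda}\le n$. $\square$

**Remark 2.** A one-standard-error rule, or any tolerance $O_P(m^{-1/2})$, has $\mu=0$. Under these assumptions it still selects $\exp((\ln N)^{1-o_P(1)})$ false groups.

A sufficient tolerance can be computed without knowing $\gamma$ or the atoms. Since $E\sigma'(\eta)\le\pi_0\pi_1$, formula (3) gives $\varsigma^2\le1/(12\pi_0\pi_1)$. The choice

$$\tau_n=\sqrt{\frac{m\ln\ln n}{4m_0m_1}}$$

has $\mu^2=1/(8\pi_0\pi_1)$, so case (i) applies.

## 4. Examples

### 4.1. Categorical Active Groups

Let the active groups be independent factors with finitely many levels, reference coding and nonzero effects. Then (A1) holds, and (A2) holds with $\gamma=\infty$.

Take $r=\lfloor n^{0.9}\rfloor$ Gaussian noise groups, no size restriction, and the 80/20 split used in [4]. For every $\vartheta\in(0,1)$,

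$$P(k_{\hat\lambda}>r^\vartheta)\longrightarrow1-\vartheta .$$

Thus the rule selects more than $\sqrt r$ false groups with limiting probability $1/2$. Increasing the validation size to $n^{10}$ leaves this limit unchanged.

### 4.2. A Zero-Inflated Active Covariate

Add an independent bounded active covariate that is zero with probability in $(0,1)$ and otherwise has a bounded density. The score has finitely many atoms and an absolutely continuous part with bounded density. The difference of two independent draws from that part has a continuous density that is positive at zero. Hence $\gamma=1$.

If $m\asymp n$ and $K\ge\sqrt n$, Theorem 1 gives

$$\frac{\ln k_{\hat\lambda}}{\ln n}\Longrightarrow\mathrm{Uniform}(0,1/2).$$

By Theorem 2, consistent selection requires $m\gg n^2/(\ln n)^2$.

## 5. Conclusions

Under (A1)–(A3), ties in the true score govern the AUC tuning of model (1). When $N\ge n^a$, the number of false groups is asymptotically log-uniform, the spurious AUC gain has a Gumbel limit, and the critical tolerance is $\varsigma\sqrt{2\ln\ln N/m}$. When near ties have a finite exponent $\gamma$, the unmodified rule is consistent exactly when $m\gg(n/\ln n)^{1+\gamma}$.

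These results concern global minimizers, one validation split and independent Gaussian noise groups. They do not cover arbitrary ADMM limit points, or scores without atoms such as those in the simulations of [4]. The errors in the proofs decrease only as powers of $\ln n$, and we make no claim about accuracy in small samples. Categorical or dependent noise groups and averaging over several folds remain to be studied.

## References

1. Yuan, M.; Lin, Y. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* **2006**, *68*, 49–67.
2. Meier, L.; van de Geer, S.; Bühlmann, P. The group lasso for logistic regression. *J. R. Stat. Soc. B* **2008**, *70*, 53–71.
3. Hu, Y.; Li, C.; Meng, K.; Qin, J.; Yang, X. Group sparse optimization via $l_{p,q}$ regularization. *J. Mach. Learn. Res.* **2017**, *18*, 1–52.
4. Zhang, Y.; Wei, C.; Liu, X. Group logistic regression models with $l_{p,q}$ regularization. *Mathematics* **2022**, *10*, 2227.
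5. Jiang, D.; Huang, J.; Zhang, Y. The cross-validated AUC for MCP-logistic regression with high-dimensional data. *Stat. Methods Med. Res.* **2013**, *22*, 505–518.
6. Shao, J. Linear model selection by cross-validation. *J. Am. Stat. Assoc.* **1993**, *88*, 486–494.
7. Feng, Y.; Yu, Y. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Stat. Sin.* **2019**, *29*, 1607–1630.
8. Heller, G.; Seshan, V.E.; Moskowitz, C.S.; Gönen, M. Inference for the difference in the area under the ROC curve derived from nested binary regression models. *Biostatistics* **2017**, *18*, 260–274.
9. Lieli, R.P.; Hsu, Y.-C. Using the area under an estimated ROC curve to test the adequacy of binary predictors. *J. Nonparametr. Stat.* **2019**, *31*, 100–130.
10. Darling, D.A.; Erdős, P. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **1956**, *23*, 143–155.
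11. Samorodnitsky, G.; Shen, Y. Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* **2013**, *41*, 3494–3517.
12. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
13. Clémençon, S.; Lugosi, G.; Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Stat.* **2008**, *36*, 844–874.
14. Chernozhukov, V.; Chetverikov, D.; Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **2017**, *45*, 2309–2352.
15. Pickands, J., III. Asymptotic properties of the maximum in a stationary Gaussian process. *Trans. Am. Math. Soc.* **1969**, *145*, 75–86.
16. Leadbetter, M.R.; Lindgren, G.; Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*; Springer: New York, NY, USA, 1983.
17. Mei, S.; Bai, Y.; Montanari, A. The landscape of empirical risk for nonconvex losses. *Ann. Stat.* **2018**, *46*, 2747–2774.
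18. Knight, K.; Fu, W. Asymptotics for lasso-type estimators. *Ann. Stat.* **2000**, *28*, 1356–1378.
19. Chen, X.; Xu, F.; Ye, Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **2010**, *32*, 2832–2852.
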